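\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,thmtools,thm-restate}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bh}{\mathbf{h}}
\DeclareMathOperator{\Cov}{Cov}

\title{When Memory Lets a Network Track a Changing State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In social learning about a changing state, agents repeatedly combine a private signal with the past estimates of their neighbors. A basic question is whether an agent with many neighbors can recover the previous state from what they say. Positive answers are known on the complete graph, if agents remember one number, and for some equilibria on random networks, if signal precisions are diverse. Whether memory suffices on general networks has remained open.
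We settle this question by viewing each estimate as a \emph{partially performative} mixture of an exogenous signal and endogenous feedback. Let $\rho$ be the persistence of the state and $\sigma^2$ the signal noise, in units of the state's innovation variance. Information aggregates on all networks of growing degree if and only if $|\rho|\sigma^2\le 1/2$. Up to this threshold, one remembered number is enough. Beyond it, Bayesian agents fail even with perfect recall. On the complete bipartite graph their error is small most of the time but returns to a constant level forever, and on some directed networks it stays there.
\end{abstract}

\section{Introduction}

Forecasters and traders follow quantities that keep moving, and they do so partly by listening to one another. A peer's forecast contains news, but it also repeats what the peer heard earlier, which may include the listener's own past opinion. To profit from having many peers, one has to separate the two.

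Frongillo, Schoenebeck, and Tamuz \cite{fst} and Dasaratha, Golub, and Hak \cite{dgh} developed the standard model of this situation. A state evolves as $\theta_{t+1}=\rho\theta_t+\nu_{t+1}$. In each round, agent $i$ forms an estimate $r_{i,t}$ of $\theta_t$ from what she has heard, receives a private signal $y_{i,t+1}$ of the new state, and announces
\begin{equation}\label{eq:mix}
 a_{i,t+1}=(1-\alpha_{i,t+1})\,\rho\, r_{i,t}+\alpha_{i,t+1}\,y_{i,t+1},
\end{equation}
where $\alpha_{i,t+1}$ is the Bayesian weight on the signal. Social information arrives one round late, so the most she can hope for is $r_{i,t}=\theta_t$. We say that information \emph{aggregates} if the long-run error of $r_{i,t}$ vanishes as neighborhoods grow.

With identical agents who use only the latest announcements, aggregation fails even on the complete graph \cite{fst,dgh}. Two remedies are known. The first is \emph{diversity}: in large random networks where everyone has many neighbors of at least two signal precisions, some equilibrium aggregates \cite{dgh}. The second is \emph{memory}: on the complete graph, agents who remember one number learn optimally, whatever the noise level \cite[Theorem~17]{fst}. The second result relies on everyone hearing the same announcements, and its authors name general graphs as their long-term goal. Similarly, Mossel, Olsman, and Tamuz \cite{mot} prove that agents with perfect recall learn a \emph{fixed} state optimally on every connected network, and they leave the changing state as a direction for further work.

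Our approach comes from partially performative prediction, introduced by Lee and Zrnic \cite{lz}. There, a learner's data are a mixture of an endogenous component, of weight $1-\alpha$, and an exogenous one, of weight $\alpha$. Their key observation is that only the endogenous share carries errors into the next round. A large enough exogenous share therefore makes retraining a contraction, and regret is governed by what the environment injects in each round. Equation~\eqref{eq:mix} has the same form, with the private signal as the exogenous component. This suggests several questions. Is there an exogenous share beyond which memory works on every network? How much memory is needed? And if the share is smaller, can fully Bayesian reasoning make up for it?

\subsection{Our contributions}

We answer these questions with an exact threshold. Normalize the variance of $\nu_t$ to one, let $\sigma^2$ bound the variances of the signal noise, and let $d$ be the minimum degree.

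\begin{theorem}[Informal]
Suppose that agents remember one number, or a window of announcements of growing length, or everything. Then information aggregates on every sequence of networks with $d\to\infty$ if and only if
\[
 |\rho|\,\sigma^2\le \tfrac12 .
\]
If the inequality is strict, then one number, or a window of length $\gO(\log d)$, gives the optimal squared error $\gO(1/d)$.
\end{theorem}

For a random walk ($\rho=1$), the condition says that an agent who knew the previous state would still put weight at least $2/3$ on her own signal. The positive half needs neither diversity nor any structure on the network, and it holds in every equilibrium.

We also identify the role of the network. For undirected graphs, the contraction factor is $|\rho|\sigma^2\Lambda$, where $\Lambda\le2$ is the largest eigenvalue of the normalized Laplacian. This factor gives the exact threshold on a class of symmetric graphs. One consequence is that the result of \cite{fst} for the complete graph is fragile: if $|\rho|\sigma^2>1$, deleting a perfect matching destroys aggregation.

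Our second contribution describes how agents with perfect recall fail.

\begin{theorem}[Informal]
Suppose that $|\rho|\sigma^2>1/2$ and that agents are identical and have perfect recall. On the complete bipartite graph $K_{d,d}$, the squared error exceeds a positive constant once in every $\gO(\log d)$ rounds, while its time average is $\gO(\log\log d/\log d)$. On some directed networks of arbitrarily large minimum degree, half of the agents have an error that converges to a limit bounded away from zero.
\end{theorem}

Thus, on $K_{d,d}$, crossing the threshold changes the average error from order $1/d$ to roughly $1/\log d$, and Bayesian learning has no steady state.

\subsection{Related work}

The closest works are \cite{fst} and \cite{dgh}. The one-number model is the \emph{penultimate prediction} rule of \cite{fst}, and the window model is that of \cite{dgh}. The idea of subtracting one's own previous estimate from the announcements is due to \cite{fst}. On the complete graph this subtraction is exact, and our analysis concerns how its error propagates when it is not. The negative results of \cite{fst,dgh} concern a fixed memory length or agents who are not Bayesian. Ours hold with a constant that does not depend on the memory. Tracking a changing state with prescribed averaging rules is studied in \cite{ano,srj}. For a fixed Gaussian state, see \cite{dvz,mot} for repeated communication and \cite{dh} for agents who act once.

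Our work also builds on performative prediction \cite{perdomo}. From \cite{lz} we take the split into endogenous and exogenous parts and the resulting recursion, in which a contraction set by the mixture weight is followed by a fresh perturbation. Their theorems do not apply here directly. Our mixture is of estimates rather than distributions, and its weight is chosen by the agents. Moreover, agents try to undo the mixture, so the relevant factor is the odds $(1-\alpha)/\alpha$ rather than $1-\alpha$.

On the technical side, it is known in the theory of rational expectations that other agents' forecasts can hide the underlying shocks \cite{townsend}, in particular through non-invertible moving averages \cite{rw}. Three ideas from control theory also enter our proofs: the amplification of disturbances along a string of vehicles \cite{sph}, Bode-type arguments that compare instability with entropy \cite{md}, and passivity properties of optimal filters (see \cite{am} for background on filtering). We prove the versions that we need.

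\section{Preliminaries}

There are $n$ agents. Agent $i$ observes a nonempty set $N_i\subseteq[n]\setminus\{i\}$ of neighbors. We write $d_i=|N_i|$ and $d=\min_i d_i$. The network is directed unless stated otherwise. For $t\ge0$, the state and the signals are
\[
 \theta_{t+1}=\rho\theta_t+\nu_{t+1},\qquad y_{i,t}=\theta_t+\eta_{i,t},
\]
where $0<|\rho|\le1$. The \emph{shocks} $\nu_t\sim\mathcal N(0,1)$ and $\eta_{i,t}\sim\mathcal N(0,\sigma_i^2)$ are independent, with $0<\sigma_i\le\sigma$. We call the agents \emph{identical} if $\sigma_i=\sigma$ for all $i$. The model is common knowledge.

An \emph{estimator} of $\theta_t$ is a linear combination of observations whose error does not depend on $\theta_0$. Errors are thus linear combinations of shocks, and $\norm{\cdot}$ denotes their $L^2$ norm. The \emph{best} estimator is the unique one of least error. This is the convention of \cite{fst}, and it gives the posterior mean under the flat prior used in \cite{dgh}.

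After the announcements of round $t$, agent $i$ computes the best estimator $r_{i,t}$ of $\theta_t$ from the data in her memory. We consider three memory models.
\begin{itemize}
\item \emph{Register}: the data are $a_{j,t}$ for $j\in N_i$ and, if $t\ge1$, the number $r_{i,t-1}$.
\item \emph{Window of length $m$}: the data are $a_{j,\tau}$ for $j\in N_i$ and $t-m<\tau\le t$.
\item \emph{Perfect recall}: the data are $a_{j,\tau}$ and $y_{i,\tau}$ for $j\in N_i$ and $\tau\le t$.
\end{itemize}
In the first two models, one may also let every agent observe herself as a neighbor, as in \cite{fst}. Our results and proofs cover both conventions.

Agents start with $a_{i,0}=y_{i,0}$, and we set $\alpha_{i,0}=1$. Afterwards, $a_{i,t+1}$ is the best estimator of $\theta_{t+1}$ from the data above and $y_{i,t+1}$. Define the \emph{aggregation error} $q_{i,t}$ by
\[
 u_{i,t}\coloneqq r_{i,t}-\theta_t,\qquad q_{i,t}\coloneqq\norm{u_{i,t}}^2 .
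\]
As estimators of $\theta_{t+1}$, the quantities $\rho r_{i,t}$ and $y_{i,t+1}$ have independent errors, of variances $1+\rho^2q_{i,t}$ and $\sigma_i^2$. Hence \eqref{eq:mix} holds with
\[
 \alpha_{i,t+1}=\frac{1+\rho^2q_{i,t}}{1+\rho^2q_{i,t}+\sigma_i^2}\ \ge\ \alpha_*\coloneqq\frac1{1+\sigma^2},
 \qquad\text{and}\qquad \norm{a_{i,t}-\theta_t}^2=\alpha_{i,t}\sigma_i^2 .
\]
An agent can always copy a neighbor, so $q_{i,t}\le\sigma^2$.

The weights are deterministic, so announcements can be rescaled. With $x_{i,t}\coloneqq a_{i,t}/\alpha_{i,t}$, equation~\eqref{eq:mix} becomes
\begin{equation}\label{eq:x}
 x_{i,t+1}=y_{i,t+1}+\beta_{i,t}\,r_{i,t},\qquad
 \beta_{i,t}\coloneqq\rho\,\frac{1-\alpha_{i,t+1}}{\alpha_{i,t+1}}=\frac{\rho\sigma_i^2}{1+\rho^2q_{i,t}} .
\end{equation}
Each $|\beta_{i,t}|$ is at most the \emph{feedback strength}
\[
 \kappa\coloneqq|\rho|\,\frac{1-\alpha_*}{\alpha_*}=|\rho|\sigma^2 .
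\]

We say that information \emph{aggregates} on a sequence of networks if $\limsup_{t\to\infty}\max_iq_{i,t}$ tends to zero along the sequence. We also use the \emph{aggregation regret}
\[
 \Reg_T\coloneqq\sum_{t=0}^{T-1}\frac1n\sum_{i=1}^nq_{i,t}.
\]

\begin{remark}
The benchmark in \cite{fst,dgh} is the loss $\sigma_i^2/(1+\sigma_i^2)$ of an agent who is told the previous state. The loss of $a_{i,t+1}$ exceeds it by
\[
 \frac{\rho^2\sigma_i^4\,q_{i,t}}{(1+\sigma_i^2)(1+\rho^2q_{i,t}+\sigma_i^2)},
\]
which is of order $q_{i,t}$. Aggregation is therefore the \emph{socially asymptotic learning} of \cite{fst}, with a limit superior in place of the requirement that a steady state exist.
\end{remark}

Finally, for an undirected network, let $P$ be the averaging matrix, $(P\phi)_i=d_i^{-1}\sum_{j\in N_i}\phi_j$. We write $\Lambda\in(1,2]$ for the largest eigenvalue of $I-P$.

\section{Aggregation under weak feedback}\label{sec:weak}

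By \eqref{eq:x}, an agent who knew $r_{j,t}$ could extract her neighbor's signal exactly. She does not know it, but she can use an estimate of her own in its place. The following lemma gives the cost of doing so.

\begin{restatable}{lemma}{lemonestep}\label{lem:onestep}
Let $\hat r$ be an estimator of $\theta_t$ built from rounds up to $t$, with error $\hat u$, and let $(p_j)_{j\in N_i}$ be weights that sum to one. Then $\sum_jp_j(x_{j,t+1}-\beta_{j,t}\hat r)$ is an estimator of $\theta_{t+1}$ with squared error
\[
 \sum_{j\in N_i}p_j^2\sigma_j^2+\Big\|\sum_{j\in N_i}p_j\beta_{j,t}(u_{j,t}-\hat u)\Big\|^2 .
\]
\end{restatable}

The first term is exogenous and averages out. The second is endogenous: it is the disagreement between the agent and her neighbors, scaled by the feedback strength. A disagreement is at most twice the largest error, which leads to the contraction factor $2\kappa$.

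\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Consider any network. Let $\ell=t+1$ for a register or perfect recall, and $\ell=\min\{m,t+1\}$ for a window of length $m$. If $\kappa<1/2$, then
\[
 \max_iq_{i,t}\le\frac{\sigma^2}{(1-4\kappa^2)\,d}+\sigma^2(2\kappa)^{2(\ell-1)} .
\]
If $\kappa\le1/2$, then
\[
 \max_iq_{i,t}\le\frac{\sqrt3\,\sigma}{|\rho|\sqrt d}+\frac{3}{\rho^2\ell}.
\]
\end{restatable}

The proofs of Lemma~\ref{lem:onestep} and Theorem~\ref{thm:upper} are in Appendices~\ref{app:onestep} and~\ref{app:upper}. For a register or perfect recall, the first bound gives
\[
 \Reg_T\le\frac{\sigma^2}{1-4\kappa^2}\Big(1+\frac Td\Big).
\]
This is the analogue of the regret bound for retraining in \cite{lz}, with accumulated sampling noise in the role of path length. The order $1/d$ is optimal. Indeed, with identical agents, even one who is told everything about earlier rounds has $q_{i,t}\ge\sigma^2/(\sigma^2+d_i+1)$.

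At $\kappa=1/2$ the contraction factor is one. Aggregation survives because an agent with a larger error raises her exogenous share, which weakens the feedback.

The factor $2$ is attained only when neighbors err in opposite directions, and many networks do not allow this.

\begin{restatable}{proposition}{propspectral}\label{prop:spectral}
Suppose that the network is undirected and that agents have a register or perfect recall. If $\kappa\Lambda<1$, then
\[
 \frac{\sum_id_iq_{i,t}}{\sum_id_i}\le\frac{\sigma^2(1+\sigma^2)}{(1-\kappa^2\Lambda^2)\,d}+\sigma^2(\kappa\Lambda)^{2t}.
\]
\end{restatable}

The proof is in Appendix~\ref{app:spectral}.

\section{Failure of aggregation under strong feedback}\label{sec:strong}

The bounds of Section~\ref{sec:weak} come from one simple estimator, and agents with long memories have many others available. We now show that none of them moves the threshold.

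Call an undirected network \emph{symmetric with twins} if it has two properties. First, any ordered pair of adjacent agents can be mapped to any other by an automorphism. Second, two distinct agents have the same neighborhood. With identical agents on such a network, all $q_{i,t}$ have a common value $q_t$.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
For all $\rho$, $\sigma$, and $\gamma>1$ there is $c>0$ with the following property. Consider identical agents, in any of the three memory models, on a network that is symmetric with twins and has $\kappa\Lambda\ge\gamma$. If $q_t\le c$ for all $t_0\le t\le t_0+W$, then
\[
 W\le\frac{6\log n}{\log\gamma}.
\]
In particular, $\limsup_{t\to\infty}q_t\ge c$.
\end{restatable}

The proof is in Appendix~\ref{app:lower}. The constant $c$ depends on neither the network nor the memory. The idea is that an accurate agent must respond correctly to every path of the state. She cannot tell such a path from a fluctuation in her neighbors' beliefs that produces the same announcements. Accuracy therefore forces her to respond to these fluctuations nearly as in Lemma~\ref{lem:onestep}, and along the top eigenvector of $I-P$ this response multiplies them by about $\kappa\Lambda$ per round.

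For $d\ge2$, the graph $K_{d,d}$ is symmetric with twins and has $\Lambda=2$. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus give our main result.

\begin{corollary}
Fix $\rho$ and $\sigma$. Suppose that agents have a register, or perfect recall, or windows of length $m\to\infty$. Information aggregates on every sequence of networks with $d\to\infty$ and $\sigma_i\le\sigma$ if and only if $|\rho|\sigma^2\le1/2$.
\end{corollary}

For a register or perfect recall, Proposition~\ref{prop:spectral} and Theorem~\ref{thm:lower} also locate the transition on specific graphs. A complete $k$-partite graph with equal parts of size at least two is symmetric with twins and has $\Lambda=k/(k-1)$. As the parts grow, information aggregates if $\kappa<1-1/k$ and does not if $\kappa>1-1/k$. If instead the parts have size two and $k\to\infty$, we obtain the complete graph minus a perfect matching, where the transition is at $\kappa=1$. On the complete graph itself there is no transition \cite{fst}.

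\begin{remark}
The window model is studied in \cite{dgh} through its stationary equilibria, in which time runs over $\mathbb Z$ and weights are constant. The proof of Theorem~\ref{thm:upper} looks back only $m$ rounds, so it applies to \emph{every} stationary equilibrium, with $\ell=m$. The proof of Theorem~\ref{thm:lower} varies only the shocks from round $t_0$ on. It therefore gives $q\ge c$ in every stationary equilibrium whose weights are invariant under automorphisms.
\end{remark}

\section{Perfect recall under strong feedback}

Theorem~\ref{thm:lower} allows the error to be small for about $\log n$ rounds at a time. We show next that such quiet periods do occur on $K_{d,d}$, and that on other networks they do not. In this section agents are identical and have perfect recall, and $c,C>0$ depend only on $\rho$ and $\sigma$.

\subsection{Recurrent failure}

\begin{restatable}{theorem}{thmrecurrent}\label{thm:recurrent}
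Suppose that $\kappa>1/2$. On $K_{d,d}$ with $d\ge16$, for all $T\ge C\log d$,
\[
 \frac{c\,T}{\log d}\le\Reg_T\le\frac{C\,T\log\log d}{\log d}.
\]
Moreover, $q_t$ does not converge if $d$ is large enough.
\end{restatable}

The proof is in Appendix~\ref{app:recurrent}. The upper bound rests on a volume argument. Sampling noise must be amplified by a power of $d$ before it does harm, whereas feedback can expand volume only by a constant factor per round. Hence only $\gO(T/\log d)$ directions of noise become harmful in $T$ rounds, and agents with perfect recall learn to remove them.

\subsection{Permanent failure}

When noise passes through many groups, each group amplifies it in every round, and the volume argument no longer limits the harm.

\begin{restatable}{theorem}{thmpermanent}\label{thm:permanent}
Suppose that $\kappa>1/2$. For every $d\ge2$ there is a directed network with minimum degree $d$ and at most $Cd\log d$ agents on which at least half of the agents have $\lim_{t\to\infty}q_{i,t}\ge c$.
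\end{restatable}

The proof is in Appendix~\ref{app:permanent}. On these networks $\liminf_T\Reg_T/T\ge c/2$. So, under perfect recall, the threshold remains $1/2$ even if we only ask for small error on average over rounds and agents.

\section{Conclusion}

We have determined when memory lets every large network track a changing state. The answer depends on the balance between the exogenous and endogenous parts of an announcement. If $|\rho|\sigma^2\le1/2$, one remembered number suffices on all networks. Otherwise there are networks on which perfect recall does not.

Some questions are left open. Our bounds under weak feedback hold at all times, but they do not show that the errors converge. The spectral condition $\kappa\Lambda<1$ is shown to be sharp only on symmetric graphs with twins, and the complete graph shows that it is not necessary in general. Finally, we do not know whether the rate $d^{-1/2}$ at the threshold is optimal, or whether the factor $\log\log d$ in Theorem~\ref{thm:recurrent} is needed.

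{\small
\begin{thebibliography}{99}
\bibitem{ano} D.~Acemoglu, A.~Nedi\'c, and A.~Ozdaglar. Convergence of rule-of-thumb learning rules in social networks. In \emph{IEEE Conference on Decision and Control}, 2008.
\bibitem{am} B.~D.~O. Anderson and J.~B. Moore. \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{dgh} K.~Dasaratha, B.~Golub, and N.~Hak. Learning from neighbours about a changing state. \emph{Review of Economic Studies}, 90(5):2326--2369, 2023.
\bibitem{dh} K.~Dasaratha and K.~He. Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116.
\bibitem{dvz} P.~DeMarzo, D.~Vayanos, and J.~Zwiebel. Persuasion bias, social influence, and unidimensional opinions. \emph{Quarterly Journal of Economics}, 118(3), 2003.
\bibitem{duren} P.~Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem{fst} R.~Frongillo, G.~Schoenebeck, and O.~Tamuz. Social learning in a changing world. In \emph{Workshop on Internet and Network Economics}, 2011. arXiv:1109.5482.
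\bibitem{lz} J.~Lee and T.~Zrnic. Partially performative prediction. arXiv preprint, June 2026.
\bibitem{md} N.~Martins and M.~Dahleh. Feedback control in the presence of noisy channels: ``Bode-like'' fundamental limitations of performance. \emph{IEEE Transactions on Automatic Control}, 53(7), 2008.
\bibitem{mot} E.~Mossel, N.~Olsman, and O.~Tamuz. Efficient Bayesian learning in social networks with Gaussian estimators. In \emph{Allerton Conference}, 2016. arXiv:1002.0747.
\bibitem{perdomo} J.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{International Conference on Machine Learning}, 2020.
\bibitem{rw} G.~Rondina and T.~Walker. Confounding dynamics. \emph{Journal of Economic Theory}, 196, 2021.
\bibitem{sph} P.~Seiler, A.~Pant, and K.~Hedrick. Disturbance propagation in vehicle strings. \emph{IEEE Transactions on Automatic Control}, 49(10), 2004.
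\bibitem{srj} S.~Shahrampour, A.~Rakhlin, and A.~Jadbabaie. Online learning of dynamic parameters in social networks. In \emph{Advances in Neural Information Processing Systems}, 2013.
\bibitem{townsend} R.~Townsend. Forecasting the forecasts of others. \emph{Journal of Political Economy}, 91(4), 1983.
\end{thebibliography}}

\appendix

\section{Auxiliary lemmas}

The first lemma says that an agent with perfect recall never cancels the effect of her own signals on her announcements.

\begin{lemma}\label{lem:passive}
Consider any network with perfect recall, and fix an agent $i$. For $0\le t,\tau<T$, let $A_{t\tau}$ be the coefficient of $\eta_{i,\tau}$ in $a_{i,t}-\theta_t$. Then
\[
 w^\top Aw\ge\frac{\alpha_*}{2}\norm{w}_2^2\qquad\text{for all }w\in\mathbb R^T.
\]
In particular, all singular values of $A$ are at least $\alpha_*/2$.
\end{lemma}

\begin{proof}
Consider the linear combinations of the data available for $a_{i,t}$ that do not depend on $\theta_0$. They form a subspace $\mathcal V_t$ of the span of the shocks, and $\mathcal V_{t-1}\subseteq\mathcal V_t$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t^\perp$. The available estimators of $\theta_t$ are the elements of $y_{i,t}+\mathcal V_t$, so $a_{i,t}-\theta_t=\Pi_t\eta_{i,t}$.

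Put $g_t=\sum_{\tau\le t}w_\tau\eta_{i,\tau}$ and $g_{-1}=0$. Since $A$ is lower triangular, $\langle\Pi_t\eta_{i,t},g_t\rangle=\sigma_i^2(Aw)_t$. Also $\norm{\Pi_t\eta_{i,t}}^2=\alpha_{i,t}\sigma_i^2$. Therefore
\[
 \norm{\Pi_{t-1}g_{t-1}}^2\ge\norm{\Pi_t(g_t-w_t\eta_{i,t})}^2
 =\norm{\Pi_tg_t}^2-2\sigma_i^2w_t(Aw)_t+\alpha_{i,t}\sigma_i^2w_t^2,
\]
where the left side is zero for $t=0$. Summing over $t$ gives $2w^\top Aw\ge\sum_t\alpha_{i,t}w_t^2$.
\end{proof}

For a $T\times T$ matrix $B$, let $\pi_k(B)$ be the product of its $k$ largest singular values, with $\pi_0(B)=1$. We write $\norm{B}_F$ for the Frobenius norm.

\begin{lemma}\label{lem:volume}
For $0\le k\le T$, the following hold.
\begin{enumerate}
\item[(i)] $\pi_k(BB')\le\pi_k(B)\pi_k(B')$. If $\det B=1$, then $\pi_k(B)=\pi_{T-k}(B^{-1})$.
\item[(ii)] $\pi_k(B)^2\le\exp(\norm{B}_F^2-k)$. If $k\ge1$, then $\pi_k(B)^2\le(\norm{B}_F^2/k)^k$.
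\end{enumerate}
\end{lemma}

\begin{proof}
The number $\pi_k(B)$ is the operator norm of the $k$th exterior power of $B$, so it is submultiplicative. If $\det B=1$, the singular values multiply to one, which gives the rest of (i). Part (ii) follows from $s^2\le e^{s^2-1}$ and the AM--GM inequality.
\end{proof}

The last lemma is a standard approximation fact. We write $\gH^p$ for the Hardy space of the unit disc, restricted to functions with real Taylor coefficients; see \cite{duren} for background.

\begin{lemma}\label{lem:hardy}
Let $F_1,F_2\in\gH^2$ be vector-valued and $g_1,g_2\in\gH^1$ scalar-valued. If $F=g_1F_1+g_2F_2$ lies in $\gH^2$, then $F$ is a limit in $\gH^2$ of functions $p_1F_1+p_2F_2$ with $p_1,p_2$ polynomials.
\end{lemma}

\begin{proof}
For $K\ge1$, let $\psi_K$ be the outer function with $\psi_K(0)>0$ and boundary modulus $\min\{1,K/(|g_1|+|g_2|)\}$. Then $|\psi_K|\le1$. The number $\log\psi_K(0)$ is the mean of $\log|\psi_K|$ over the circle, so it tends to zero as $K\to\infty$ by dominated convergence. Hence $\norm{\psi_K-1}_{\gH^2}^2\le2-2\psi_K(0)\to0$, and dominated convergence gives $\psi_KF\to F$ in $\gH^2$. The functions $\psi_Kg_1$ and $\psi_Kg_2$ lie in $\gH^1$ and have bounded boundary values. Their Fej\'er means are polynomials that converge to them boundedly and almost everywhere. Taking these means as $p_1,p_2$ approximates $\psi_KF$.
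\end{proof}

\section{Proofs for weak feedback}

\subsection{Proof of Lemma~\ref{lem:onestep}}\label{app:onestep}

\lemonestep*

\begin{proof}
By \eqref{eq:x},
\[
 x_{j,t+1}-\beta_{j,t}\hat r=\theta_{t+1}+\eta_{j,t+1}+\beta_{j,t}(u_{j,t}-\hat u).
\]
The shocks $\eta_{j,t+1}$ are independent of each other and of all earlier rounds. Taking the weighted sum proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\thmupper*

\begin{proof}
Let $b=\rho^2/3$. Since $\kappa\le1/2$, we have $\rho^2\sigma^2\le1/2$ and $b\sigma^2\le1/6$.

\paragraph{One step.}
Suppose that $Q\le\sigma^2$ bounds $\norm{\hat u}^2$ and all the $q_{j,t}$. Then
\[
 \beta_{j,t}^2\norm{u_{j,t}-\hat u}^2
 \le\frac{2\kappa^2(q_{j,t}+Q)}{(1+\rho^2q_{j,t})^2}
 \le2\kappa^2\Big(\frac{Q}{1+\rho^2Q}+Q\Big)
 \le4\kappa^2(Q-bQ^2).
\]
The second inequality uses that $q/(1+\rho^2q)$ is increasing, and the third uses $\rho^2Q\le1/2$. Thus Lemma~\ref{lem:onestep} with $p_j=1/d_i$ gives an estimator of $\theta_{t+1}$ with squared error at most $\sigma^2/d+4\kappa^2(Q-bQ^2)$. Copying a neighbor gives squared error at most $\sigma^2$. Accordingly, define
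\[
 Q_1=\sigma^2,\qquad Q_{l+1}=\min\Big\{\sigma^2,\ \frac{\sigma^2}{d}+4\kappa^2(Q_l-bQ_l^2)\Big\}.
\]

\paragraph{Induction.}
We claim that $q_{i,t}\le Q_\ell$. For a register or perfect recall, this follows by induction on $t$, taking $\hat r=r_{i,t}$ in the step above.

For a window, we prove the following by induction on $l\le m$: for every $t\ge l-1$, every agent has an estimator of $\theta_t$ that uses only the last $l$ rounds of her neighbors' announcements and has squared error at most $Q_l$. For $l=1$, she copies a neighbor. Suppose that the statement holds for some $l<m$. These estimators are available to the agents, so $q_{j,t}\le Q_l$ for all $j$ and all $t\ge l-1$. Applying the step above with such an estimator as $\hat r$ proves the statement for $l+1$.

\paragraph{Solving the recursion.}
If $\kappa<1/2$, unrolling $Q_{l+1}\le\sigma^2/d+4\kappa^2Q_l$ gives the first bound.

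For the second, let $Q_*=\sqrt{\sigma^2/(bd)}$ and $h_l=Q_l-Q_*$. From $Q_{l+1}\le Q_l-bQ_l^2+bQ_*^2$ we get
\[
 h_{l+1}\le h_l\big(1-b(Q_l+Q_*)\big).
\]
The factor in parentheses is positive, because $bQ_l\le1/6$ and $bQ_*\le1/\sqrt6$. So once $h_l\le0$, this remains true. While the terms are positive, $h_{l+1}\le h_l(1-bh_l)$, and hence $1/h_{l+1}\ge1/h_l+b$. Since $h_1\le1/b$, it follows that $h_l\le1/(bl)$ for all $l$. This is the second bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spectral}}\label{app:spectral}

\propspectral*

\begin{proof}
Let $v_j=1+\rho^2q_{j,t}\in[1,1+\sigma^2]$ and $Z_i=\sum_{j\in N_i}v_j/\sigma_j^2\ge d_i/\sigma^2$. Apply Lemma~\ref{lem:onestep} with $\hat r=r_{i,t}$ and $p_j=v_j/(\sigma_j^2Z_i)$. Then $p_j\beta_{j,t}=\rho/Z_i$ for every $j$, and $\sum_jp_j^2\sigma_j^2\le(1+\sigma^2)/Z_i$. Writing $u_t=(u_{i,t})_i$, we obtain
\[
 q_{i,t+1}\le\frac{\sigma^2(1+\sigma^2)}{d}+\kappa^2\big\|\big((I-P)u_t\big)_i\big\|^2 .
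\]
For the inner product with weights $d_i$, the matrix $I-P$ is self-adjoint and has norm $\Lambda$. Applying this to the coefficients of each shock gives $\sum_id_i\norm{((I-P)u_t)_i}^2\le\Lambda^2\sum_id_iq_{i,t}$. The degree-weighted average $\bar q_t$ therefore satisfies
\[
 \bar q_{t+1}\le\frac{\sigma^2(1+\sigma^2)}{d}+\kappa^2\Lambda^2\bar q_t,\qquad\bar q_0\le\sigma^2,
\]
and the claim follows by unrolling.
\end{proof}

\section{Proofs for strong feedback}

\subsection{Decomposition into modes}\label{app:modes}

Consider identical agents on a network that is symmetric with twins. Every $x_{i,t}$ and $r_{i,t}$ is a linear form in the signals, so we may evaluate it at any deterministic array of signals. We regard $x_i,r_i,y_i$ as sequences indexed by time. For a real sequence $w$, write $|w|_t=(\sum_{\tau\le t}w_\tau^2)^{1/2}$.

Best estimators are unique. By induction on $t$, permuting the signals by an automorphism therefore permutes the $x_{i,t}$ and $r_{i,t}$ in the same way. In particular, $\beta_{i,t}=\beta_t$ does not depend on $i$.

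In each memory model, $r_{i,t}$ is a linear combination of $y_{i,\tau}$ and $x_{j,\tau}$ for $j\in N_i$ and $\tau\le t$. Averaging this expression over the automorphisms that fix $i$ makes the coefficients equal across neighbors. Other automorphisms then carry it to every agent. Hence there are lower triangular matrices $G,H$ such that, for all $i$,
\begin{equation}\label{eq:system}
 r_i=Gy_i+H(Px)_i,\qquad x_i=y_i+Sr_i,
\end{equation}
where $(Sw)_0=0$ and $(Sw)_{t+1}=\beta_tw_t$. For real $\lambda$, define
\begin{equation}\label{eq:modes}
 X_\lambda=(I-\lambda SH)^{-1}(I+SG),\qquad R_\lambda=G+\lambda HX_\lambda .
\end{equation}
Then $R_0=G$ and $X_\lambda=I+SR_\lambda$. Each $X_\lambda$ is lower triangular with unit diagonal. If $P\phi=\lambda\phi$ and the signals are $y_i=\phi_iw$, then the unique solution of \eqref{eq:system} is
\begin{equation}\label{eq:response}
 x_i=\phi_iX_\lambda w,\qquad r_i=\phi_iR_\lambda w .
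\end{equation}

\begin{lemma}\label{lem:rows}
For every sequence $w$, every $t$, and every eigenvalue $\lambda$ of $P$,
\[
 |(R_1w)_t-w_t|\le2\sqrt{q_t}\,|w|_t,\qquad
 |(Gw)_t|\le\frac{\sqrt{2q_t}}{\sigma}\,|w|_t,\qquad
 |(R_\lambda w)_t|\le\frac{\sqrt{nq_t}}{\sigma}\,|w|_t .
\]
\end{lemma}

\begin{proof}
The coefficients of $u_{i,t}$ on the standardized shocks have Euclidean norm $\sqrt{q_t}$. By Cauchy--Schwarz, for any values of $\theta_0$ and of the shocks,
\[
 |r_{i,t}-\theta_t|\le\sqrt{q_t}\,\Big(\sum_{1\le\tau\le t}\nu_\tau^2+\sigma^{-2}\sum_j\sum_{\tau\le t}\eta_{j,\tau}^2\Big)^{1/2}.
\]
We combine this with \eqref{eq:response}. For the first bound, take $\theta=w$ and $\eta=0$, so that $\phi$ is the all-ones vector and $\nu_\tau=w_\tau-\rho w_{\tau-1}$. For the other two, take $\theta=0$ and $\eta_j=\phi_jw$. In the second, $\phi$ equals $1$ and $-1$ on a pair of twins and $0$ elsewhere, so that $P\phi=0$. In the third, $\phi$ is an eigenvector for $\lambda$ with $\max_j|\phi_j|=1$. In both cases we choose $i$ with $|\phi_i|=1$.
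\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\thmlower*

\begin{proof}
Let $\mu=\sqrt\gamma$, $B=4+\sqrt2/\sigma$, and $K=(1-\mu^{-2})^{-1/2}$. Choose $c>0$ so small that
\begin{equation}\label{eq:c}
 \gamma-\kappa BK\sqrt c\ge(1+c)\mu,\qquad BK\sqrt c\le\tfrac12,\qquad 1+\kappa^2B^2c\le\mu,\qquad 16c\le\sigma^2 .
\end{equation}
Let $t_1=t_0+W$. For $t_0\le t\le t_1$ we have $\kappa/(1+c)\le|\beta_t|\le\kappa$. Let $\lambda=1-\Lambda$ be the least eigenvalue of $P$. Since $P$ has trace zero and an eigenvalue $1$, we have $1/n\le|\lambda|\le1$.

\paragraph{A fluctuation and a path that mimics it.}
Let $\delta$ be the sequence equal to $1$ at $t_0$ and $0$ elsewhere. Define
\[
 f=X_0^{-1}\delta,\qquad \xi=X_\lambda f,\qquad h=\lambda H\xi,\qquad w=\lambda X_1^{-1}\xi .
\]
All four sequences vanish before $t_0$. Here $f$ is a pattern of noise in mode $\lambda$, and $w$ is the path of the state that would make an agent hear the same average announcement $\lambda\xi$. By \eqref{eq:modes},
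\[
 \xi=\delta+Sh,\qquad R_\lambda f=Gf+h,\qquad R_1w=Gw+h .
\]
Since $w+SR_1w=X_1w=\lambda\delta+\lambda Sh$, we get $w=\lambda\delta-S(\Lambda R_1w+\lambda Gw)$. In other words, $w_{t_0}=\lambda$ and
\[
 w_{t+1}=-\beta_t\big(\Lambda(R_1w)_t+\lambda(Gw)_t\big),\qquad t\ge t_0 .
\]
For $t_0\le t\le t_1$, Lemma~\ref{lem:rows} now gives
\begin{equation}\label{eq:growth}
 |w_{t+1}|\ge|\beta_t|\big(\Lambda|w_t|-B\sqrt c\,|w|_t\big),\qquad |h_t-w_t|\le B\sqrt c\,|w|_t .
\end{equation}

\paragraph{The response grows quickly.}
We show by induction that $|w_{t+1}|\ge\mu|w_t|$ for $t_0\le t<t_1$. If this holds at all earlier times, summing a geometric series gives $|w|_t\le K|w_t|$. Then \eqref{eq:growth} and \eqref{eq:c} give
\[
 |w_{t+1}|\ge\frac{\gamma-\kappa BK\sqrt c}{1+c}\,|w_t|\ge\mu|w_t| .
\]
It follows that $|w|_{t_1}\le K|w_{t_1}|$. By the second part of \eqref{eq:growth},
\begin{equation}\label{eq:hlarge}
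 |h_{t_1}|\ge\frac{|w_{t_1}|}{2}\ge\frac{\mu^W}{2n}.
\end{equation}

\paragraph{The input grows slowly.}
We have $f=\delta-SGf$. Thus $f_{t_0}=1$ and $|f_{t+1}|\le\kappa B\sqrt c\,|f|_t$ for $t_0\le t<t_1$. This gives $|f|_{t_1}^2\le(1+\kappa^2B^2c)^W\le\mu^W$. Applying Lemma~\ref{lem:rows} to $h=R_\lambda f-Gf$, we obtain
\[
 |h_{t_1}|\le\frac{2\sqrt{nc}}{\sigma}\,\mu^{W/2}\le\frac{\sqrt n}{2}\,\mu^{W/2}.
\]
Comparing with \eqref{eq:hlarge} yields $\mu^W\le n^3$, which is the claim.
\end{proof}

\section{Proofs for perfect recall}

In this appendix, $C$ and the constants implicit in $\gO(\cdot)$ depend only on $\rho$ and $\sigma$. The value of $C$ may change from line to line.

\subsection{Proof of Theorem~\ref{thm:recurrent}}\label{app:recurrent}

\thmrecurrent*

\begin{proof}
Theorem~\ref{thm:lower} with $\gamma=2\kappa$ gives the lower bound, and shows that $\limsup_tq_t$ is at least a constant. The upper bound implies that $\liminf_tq_t\to0$ as $d\to\infty$, so $q_t$ does not converge for large $d$. It remains to prove the upper bound.

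Fix $T\ge2$ and restrict the matrices of Appendix~\ref{app:modes} to rounds $0,\dots,T-1$. The eigenvalues of $P$ are $1$ and $-1$, both simple, and $0$. Put
\[
 M=X_1^{-1}X_{-1},
\]
and let $s_1\ge\dots\ge s_T$ be its singular values. Note that $\det M=1$.

\paragraph{From errors to a determinant.}
Let $V_+,V_-$ be the two sides of the graph, and let $\bar\eta_+,\bar\eta_-$ be the averages of the noise over them. The sequences $\eta^\pm=(\bar\eta_+\pm\bar\eta_-)/2$ are independent, each with covariance $\frac{\sigma^2}{2d}I$. Let $\bar x$ and $\bar u$ be the averages of $x_j$ and $u_j$ over $V_+$. Vectors in the kernel of $P$ sum to zero on each side, so \eqref{eq:response} gives
\[
 \bar x=X_1(\theta+\eta^+)+X_{-1}\eta^- .
\]
Let $(Dw)_t=w_t-\rho w_{t-1}$ for $1\le t<T$, and define
\[
 \zeta=DX_1^{-1}\bar x=\nu+D(\eta^++M\eta^-).
\]
Then $\Cov(\zeta)=I+\frac{\sigma^2}{2d}D(I+MM^\top)D^\top$, and $D$ has operator norm at most $2$.

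Fix $0\le t\le T-2$, and consider the residual of $\zeta_{t+1}$ after projection onto $\zeta_1,\dots,\zeta_t$. It does not depend on $\theta_0$. Since $X_1$ has unit diagonal, it equals $\bar x_{t+1}-g$, where $g$ is a linear combination of $\bar x_0,\dots,\bar x_t$. By \eqref{eq:x},
\[
 \bar x_{t+1}-g=\nu_{t+1}+\bar\eta_{+,t+1}+\big[(\rho+\beta_t)\theta_t-g+\beta_t\bar u_t\big].
\]
The numbers $\rho$ and $\beta_t$ have the same sign. It follows that $g/(\rho+\beta_t)$ is an estimator of $\theta_t$. It is available to the agents of $V_-$, so its error has norm at least $\sqrt{q_t}$. Also $\norm{\bar u_t}\le\sqrt{q_t}$. Hence the bracket has norm at least
\[
 (|\rho|+|\beta_t|)\sqrt{q_t}-|\beta_t|\sqrt{q_t}=|\rho|\sqrt{q_t}.
\]
The bracket is independent of the shocks of round $t+1$, so the residual has variance at least $1+\rho^2q_t$. The determinant of $\Cov(\zeta)$ is the product of the residual variances. Therefore
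\begin{equation}\label{eq:det}
 \sum_{t=0}^{T-2}\log(1+\rho^2q_t)\le\log\det\Cov(\zeta)\le\sum_{j=1}^T\log\Big(1+\frac{2\sigma^2}{d}(1+s_j^2)\Big).
\end{equation}

\paragraph{Two bounds on volume growth.}
Lemma~\ref{lem:rows} bounds the rows of $R_1,R_0,R_{-1}$. With $q_t\le\sigma^2$ and $X_\lambda=I+SR_\lambda$, it gives
\begin{equation}\label{eq:frob}
 \norm{X_1}_F^2\le CT,\qquad\norm{X_0}_F^2\le CT,\qquad\norm{X_{-1}}_F^2\le CdT .
\end{equation}
Let $Y$ be the matrix of coefficients of $x_i$ on the agent's own noise $\eta_i$. Expanding the indicator of $i$ in eigenvectors of $P$ shows that
\[
 Y=\Big(1-\frac1d\Big)X_0+\frac{1}{2d}(X_1+X_{-1}),\qquad\text{so}\qquad\norm{Y-X_0}_F^2\le\frac{CT}{d}.
\]
On the other hand, $Y$ is the matrix $A$ of Lemma~\ref{lem:passive} with row $t$ divided by $\alpha_{i,t}\le1$. Hence $Y^{-1}$ has operator norm at most $2/\alpha_*$.

The matrix $Z=Y^{-1}X_0$ is lower triangular with unit diagonal, so $\det Z=1$ and $\norm{Z}_F^2=T+\norm{Z-I}_F^2\le T+CT/d$. By Lemma~\ref{lem:volume},
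\begin{equation}\label{eq:Z}
 \pi_k(Z^{-1})^2=\pi_{T-k}(Z)^2\le e^{k+CT/d}.
\end{equation}
By \eqref{eq:modes}, $X_\lambda^{-1}$ is affine in $\lambda$, so $X_1^{-1}+X_{-1}^{-1}=2X_0^{-1}$. Multiplying on the right by $X_{-1}$ or by $X_1$, and using $X_0^{-1}=Z^{-1}Y^{-1}$, we find
\[
 M=Z^{-1}\cdot Y^{-1}(2X_{-1}-X_0),\qquad M^{-1}=Z^{-1}\cdot Y^{-1}(2X_1-X_0).
\]
Combining these with \eqref{eq:frob}, \eqref{eq:Z}, and Lemma~\ref{lem:volume} gives, for $1\le k\le T$,
\begin{equation}\label{eq:two}
 \pi_k(M)^2\le e^{k+CT/d}\Big(\frac{CdT}{k}\Big)^k,\qquad \pi_k(M)=\pi_{T-k}(M^{-1})\le e^{CT}.
\end{equation}

\paragraph{Counting large singular values.}
Let $k$ be the number of $s_j$ above $d^{1/4}$, and let $k'\le k$ be the number above $d^{1/2}$. The second bound in \eqref{eq:two} gives $k\le CT/\log d$. On the right side of \eqref{eq:det}, each term with $j>k$ is at most $C/\sqrt d$, and each term with $j\le k$ is at most $C+\max\{0,\log(s_j^2/d)\}$. If $k'\ge1$, the first bound in \eqref{eq:two} gives
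\[
 \sum_{j\le k'}\log\frac{s_j^2}{d}\le k'+\frac{CT}{d}+k'\log\frac{CT}{k'}
 \le k'+\frac{CT}{d}+k'\log\log d+\frac{CT}{\log d}.
\]
In the last step we applied $\log v\le v$ to $v=CT/(k'\log d)$. Altogether, \eqref{eq:det} is at most $CT\log\log d/\log d$. Since $q_t\le\sigma^2$, we have $q_t\le C\log(1+\rho^2q_t)$. Replacing $T$ by $T+1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:permanent}}\label{app:permanent}

\thmpermanent*

\begin{proof}
Take layers $V_0,\dots,V_L$ of $d+1$ agents each. The agents of $V_0$ observe one another. For $k\ge1$, each agent of $V_k$ observes all of $V_{k-1}$. We first show that the errors converge in each layer, and then that the limits cannot all be small.

We represent an error at time $t$ by a polynomial in $z$ with coefficients in $\mathbb R^{n+1}$. The coefficient of $z^l$ lists the loadings of the error on the standardized shocks of round $t-l$. The norm of the error is then the $\gH^2$ norm of the polynomial. Let $\bn$ and $\bh_i$ be the constant vectors that represent $\nu_t$ and $\eta_{i,t}$. Let $U_{i,t}$ represent $u_{i,t}$, and let $E_{k,t}$ represent the average of $a_{i,t}-\theta_t$ over $V_k$. Writing bars for averages over a layer and $\alpha_{k,t}$ for the common weight in $V_k$, equation~\eqref{eq:mix} reads
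\begin{equation}\label{eq:E}
 E_{k,t+1}=(1-\alpha_{k,t+1})(\rho z\bar U_{k,t}-\bn)+\alpha_{k,t+1}\bar\bh_k .
\end{equation}
Thus, if $U_{i,t}$ converges in $\gH^2$ for all $i\in V_k$, then $E_{k,t}$ converges to some $E_k\in\gH^2$.

\paragraph{The first layer.}
After round $t$, the agents of $V_1$ know all signals of $V_0$ up to that round. This follows by induction: knowing these signals, they can compute $r_{j,t}$ for $j\in V_0$ and then read off $y_{j,t+1}$ from \eqref{eq:x}. So an agent $i\in V_1$ runs a scalar Kalman filter on the mean of $d+2$ signals, those of $V_0$ and her own. With $\tilde\eta_t$ denoting the noise in this mean,
\[
 u_{i,t}=(1-g_t)(\rho u_{i,t-1}-\nu_t)+g_t\tilde\eta_t,\qquad\alpha_*\le g_t\le1 .
\]
The variances $q_{i,t}$ are bounded iterates of an increasing map, so they converge. Hence $g_t$ tends to some $g\ge\alpha_*$. The loadings decay geometrically in the lag, uniformly in $t$, so $U_{i,t}$ converges in $\gH^2$. The coordinate of the limit along the noise of any agent of $V_0$ is
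\begin{equation}\label{eq:first}
 \frac{\sigma}{d+2}\cdot\frac{g}{1-(1-g)\rho z}.
\end{equation}

\paragraph{Convergence in later layers.}
Let $k\ge2$ and $i\in V_k$, and suppose that $E_{k-1,t}\to E_{k-1}$. By symmetry, agent $i$ uses the announcements of $V_{k-1}$ only through their averages $\bar a_\tau$. The estimators of this kind are obtained by adding to $y_{i,t}$ a linear combination of the differences $\bar a_\tau-y_{i,\tau}$ and $y_{i,\tau}-\rho y_{i,\tau-1}$. Hence $U_{i,t}$ is the element of least norm of the form
\begin{equation}\label{eq:finite}
 \bh_i+\sum_{l=0}^tb_lz^l(E_{k-1,t-l}-\bh_i)+f(z)\big(\bn+(1-\rho z)\bh_i\big),\qquad\deg f<t .
\end{equation}
Let $\mathcal A$ be the closure in $\gH^2$ of the set of functions
\begin{equation}\label{eq:limit}
 \bh_i+b(z)(E_{k-1}-\bh_i)+f(z)\big(\bn+(1-\rho z)\bh_i\big)
\end{equation}
with $b,f$ polynomials. This is a closed affine set, and we let $U_i$ be its element of least norm. For fixed polynomials, \eqref{eq:finite} converges in norm to \eqref{eq:limit}. Therefore $\limsup_t\norm{U_{i,t}}\le\norm{U_i}$.

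Next we bound the coefficients $b^{(t)}$ of $U_{i,t}$ in \eqref{eq:finite}. Fix $j\in V_{k-1}$. Her noise affects no other announcement in her layer. So the coefficients of $u_{i,t}$ on $\eta_{j,0},\dots,\eta_{j,t}$ form the vector $A^\top\tilde b/(d+1)$, where $A$ is her matrix from Lemma~\ref{lem:passive} and $\tilde b$ is $b^{(t)}$ in reverse order. This vector has norm at most one, because $q_{i,t}\le\sigma^2$. The lemma gives $\norm{b^{(t)}}_2\le2(d+1)/\alpha_*$ for all $t$.

Let $U$ be a weak limit point of $U_{i,t}$. Pass to a subsequence along which $b^{(t)}$ also converges weakly, to $b\in\gH^2$. We use the superscript $\nu$ for the coordinate along $\bn$. This coordinate of \eqref{eq:finite} shows that the corresponding polynomials $f^{(t)}$ converge coefficientwise to $f=U^\nu-bE_{k-1}^\nu\in\gH^1$. Hence $U$ has the form \eqref{eq:limit} with these $b$ and $f$, and Lemma~\ref{lem:hardy} shows that $U\in\mathcal A$. Since $\norm{U}\le\limsup_t\norm{U_{i,t}}\le\norm{U_i}$, we must have $U=U_i$.

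Thus $U_{i,t}\to U_i$ weakly, and the bound on the norms makes the convergence strong. We have also shown that $U_i$ has the form \eqref{eq:limit} with $b,f$ analytic in the disc. By induction, the limit $q^{(k)}=\lim_tq_{i,t}$ for $i\in V_k$ exists for every $k\ge1$.

\paragraph{Amplification along the layers.}
Let $\omega$ be the midpoint of the interval $(1/2,\min\{1,\kappa\})$, and let $z_0=-\omega/(\rho\sigma^2)$. Then
\[
 |z_0|<1,\qquad(1-\alpha_*)\rho z_0=-\omega\alpha_* .
\]
Suppose that $q^{(k)}\le c$ for all $1\le k\le L$, where $c$ is a small constant. Evaluation at $z_0$ is bounded on $\gH^2$, so $U_i(z_0)=\gO(\sqrt c)$ in all these layers. The limiting weights are $\alpha_*+\gO(c)$. By \eqref{eq:E}, $E_k^\nu(z_0)=-(1-\alpha_*)+\gO(\sqrt c)$.

Fix $k\ge2$ and $i\in V_k$. At $z_0$, the coordinates of \eqref{eq:limit} along $\bh_i$ and $\bn$ give
\[
 1-b(z_0)+(1-\rho z_0)f(z_0)=\gO(\sqrt c),\qquad b(z_0)E_{k-1}^\nu(z_0)+f(z_0)=\gO(\sqrt c).
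\]
Eliminating $f(z_0)$, we obtain
\[
 b(z_0)\big(\alpha_*(1-\omega)+\gO(\sqrt c)\big)=1+\gO(\sqrt c).
\]
Let $p_k$ be the coordinate of $U_i(z_0)$ along the noise of a fixed agent of $V_0$. By symmetry it is the same for all $i\in V_k$. Equations \eqref{eq:limit} and \eqref{eq:E} now give
\[
 p_k=b(z_0)\big(-\omega\alpha_*+\gO(c)\big)p_{k-1}=\Big(-\frac{\omega}{1-\omega}+\gO(\sqrt c)\Big)p_{k-1}.
\]
Since $\omega>1/2$, we can choose $c$ and $\mu>1$, depending only on $\rho$ and $\sigma$, such that $|p_k|\ge\mu|p_{k-1}|$. By \eqref{eq:first}, $|p_1|\ge\sigma\alpha_*/(2d+4)$, while $|p_L|=\gO(1)$. This is impossible for some $L=\gO(\log d)$. For that $L$, some layer $V_k$ with $k\ge1$ has $q^{(k)}>c$.

Finally, double the population by adding agents who observe $V_{k-1}$ and are observed by nobody. They do not affect the original agents, and each of them has limiting error $q^{(k)}$.
\end{proof}

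\end{document}
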